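\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\tH}{\widetilde H}
\newcommand{\method}{\textup{\textsc{Whiten}}}
\allowdisplaybreaks
\title{\textbf{Optimal Dynamic Regret against Unknown Linear Dynamical Systems in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path length charges a comparator for all of its motion, even motion that follows a simple law. For exp-concave losses in dimension $k$, the optimal price of path length $P_T$ was recently identified as $k^{1/3}T^{1/3}P_T^{2/3}$~\cite{Li26}. We show that linear motion can be removed from this charge, efficiently and without knowing its law. Our comparator is the output of a linear dynamical system with $k$ hidden states and adversarial inputs, and $P_T$ counts only the deviations of the hidden state from the dynamics. For nonexpansive dynamics, a fixed number of inputs, and arbitrary Lipschitz losses that are strongly convex in the prediction, a deterministic polynomial-time learner guarantees
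\[
\Reg_T(u_{1:T})\le\widetilde O\!\left(k+k^{1/3}T^{1/3}P_T^{2/3}\right).
\]
It is not told the system, $k$, or $P_T$. A lower bound matches this rate up to logarithmic factors whenever the rate is below $T$. For $P_T=0$ we obtain regret $\widetilde O(k)$ against all marginally stable linear predictors of order $k$ and polynomial gain, such as Kalman filters, on every bounded sequence. This requires no noise model, no stability margin, and no restriction on where the eigenvalues lie in the closed unit disc. The proof uses a causal partition of unity to split the output of any such system into a few narrow-band pieces, without cancellation between large terms.
\end{abstract}

\section{Introduction}\label{sec:intro}
Forecasting, filtering, and adaptive control all require predictions of a quantity that keeps moving. Online convex optimization treats this task without stochastic assumptions. In round $t$ the learner commits to $w_t$, a convex loss $f_t$ is revealed, and performance is measured by the dynamic regret~\cite{Zin03}
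\[
\Reg_T(u_{1:T})=\sum_{t=1}^T\bigl[f_t(w_t)-f_t(u_t)\bigr].
\]
If the comparator travels total distance $P_T$, the optimal rate is $\sqrt{T(1+P_T)}$ for convex losses~\cite{ZLZ18}, and curvature improves it to $T^{1/3}P_T^{2/3}$~\cite{BW21,BW22}. Li et al.~\cite{Li26} proved that exp-concave losses in dimension $k$ cost a further factor $k^{1/3}$, up to logarithms.

Distance travelled is a poor measure of difficulty for many signals, however. A sinusoid has path length of order $T$, although three numbers describe it. Hall and Willett~\cite{HW13} therefore charge only the deviation from a dynamical model. For a linear system with hidden state $s_t\in\R^k$ and observed input $x_t\in\R^p$, this means
\begin{equation}\label{eq:system}
s_t=As_{t-1}+Bx_t+\xi_t,\qquad u_t=c^\top s_t,\qquad P_T=\sum_{t=1}^T\|\xi_t\|.
\end{equation}
Suppose that $B=0$, that $A$ is orthogonal, and that $A$ and $c$ are known. Then $P_T$ is the Euclidean path length of $\theta_t=A^{-t}s_t$, and a strongly convex loss of the prediction is a rank-one exp-concave loss of $\theta_t$. This is the setting of~\cite{Li26}.

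Usually the system is unknown, and then the problem is nonconvex. Aggregating over a net of systems takes time exponential in $k$. The efficient learners known to us restrict the spectrum of $A$, assume stochastic data and a stability margin, or have regret bounds of order at least $\sqrt T$. This is so even when $P_T=0$.
\begin{quote}
\textbf{Question.} \emph{Can a polynomial-time learner compete with every linear dynamical system at the rate that is optimal when the dynamics are known?}
\end{quote}

\paragraph{An affirmative answer.}
For a fixed number of inputs, one deterministic learner guarantees
\begin{equation}\label{eq:intro}
\Reg_T(u_{1:T})\le\widetilde O\!\left(k+k^{1/3}T^{1/3}P_T^{2/3}\right)
\end{equation}
simultaneously for all $k$, all nonexpansive systems, and all state paths (Theorem~\ref{thm:drift}). For $P_T=0$, spectral radius at most one suffices, and the size of the system enters only through a logarithm (Theorem~\ref{thm:fixed}). To our knowledge, this is the first polynomial-time learner with polylogarithmic regret against general linear dynamical systems on adversarial data. Table~\ref{tab:comparison} compares it with earlier guarantees.

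\begin{table}[t]
\centering\small
\caption{Polynomial-time prediction against linear dynamical systems under square loss, with a fixed number of inputs. The four middle rows show only the dependence on $T$.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}lXlX@{}}
\toprule
Work & Dynamics & Data & Regret\\
\midrule
Li et al.~\cite{Li26} & known and orthogonal, no input, bounded state & adversarial & $\widetilde O(k+k^{1/3}T^{1/3}P_T^{2/3})$\\
Hazan et al.~\cite{HSZ17} & unknown, symmetric & adversarial & $\widetilde O(\sqrt T)$\\
Hazan et al.~\cite{HLSZZ18} & unknown, diagonalizable & adversarial & $\widetilde O(\sqrt T)$ plus a multiple of the noise energy\\
\cite{GLSZZ20,TP23} & unknown, with a stable Kalman filter & stochastic & $\operatorname{polylog}T$\\
\cite{RJR20} & unknown, filter with real spectrum & stochastic & $\operatorname{polylog}T$\\
\midrule
\textbf{This paper} & \textbf{unknown, any spectrum in the unit disc} & \textbf{adversarial} & $\widetilde\Theta(k+k^{1/3}T^{1/3}P_T^{2/3})$\\
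\bottomrule
\end{tabularx}
\end{table}

\paragraph{An efficient upper bound.}
Our learner, \method{}, never estimates a system. It computes short-time Fourier coefficients of the inputs and of its own predictions. It then predicts so that its gradients stay nearly orthogonal to every band of adjacent coefficients. The main structural result, Lemma~\ref{lem:orthogonal}, shows that these polynomially many conditions imply near-orthogonality to the output of every order-$k$ system. An observer that exists only in the analysis extends the guarantee to $P_T>0$.

\paragraph{A matching lower bound.}
A cyclic shift exposes one hidden coordinate per round, so it realizes the coordinate losses of~\cite{Li26} inside \eqref{eq:system}. Hence \eqref{eq:intro} cannot be improved beyond logarithms, even by a learner that knows $A$ and $c$ and has unlimited time (Theorem~\ref{thm:lower}).

\paragraph{Organization.}
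Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds and explain their proofs. Section~\ref{sec:discussion} describes what remains open. The appendices contain standard facts and the complete proofs.

\section{Related work}\label{sec:related}

\paragraph{Dynamic regret and models of change.}
Fast path-length rates for curved losses originate with Baby and Wang~\cite{BW21,BW22}. Switching and interval reductions~\cite{WYY26,WZZ26} reached the dimension factor $k^{2/3}$, and Li et al.~\cite{Li26} obtained the optimal $k^{1/3}$. The reduction in~\cite{WZZ26} also treats higher-order differences, which correspond to one known recurrence. Hall and Willett~\cite{HW13} allow several candidate models and run one learner for each. We compete with the whole continuum of linear models.

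\paragraph{Online prediction of linear systems.}
A predictor that forgets its past exponentially fast is close to a short autoregression. This leads to polylogarithmic regret under stochastic assumptions, with constants that depend on the forgetting rate~\cite{AHMS13,GLSZZ20,TP23}. Spectral filtering~\cite{HSZ17,RJR20} handles long memory for real spectra. Sequence preconditioning~\cite{MH25} extends this to a sector around the real axis, and second-order regression gives polylogarithmic rates in that regime~\cite{MH26}. These bounds are essentially free of the hidden dimension, and Corollary~\ref{cor:symmetric} recovers this property for symmetric systems. For unrestricted phases, Hazan et al.~\cite{HLSZZ18} use a convex relaxation with a square-root rate. No small fixed set of input filters can cover all phases, because sinusoids of length $T$ include $T$ orthogonal impulse responses of order at most two.

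\paragraph{Signals with an unknown recurrence.}
Juditsky and Nemirovski~\cite{JN09} and Ostrovskii~\cite{Ost24} efficiently denoise a signal that satisfies an unknown difference equation, by fitting a filter that reproduces it. Their setting is offline, with Gaussian noise and no inputs. Our partition of unity is also built from reproducing filters, but its pieces must in addition be causal and localized in frequency. Using past predictions as regressors is classical in recursive identification, where convergence proofs rely on a positive-real condition~\cite{Lju77}. We need no such condition.

\paragraph{Tools taken from earlier work.}
Our prediction rule is an instance of defensive forecasting~\cite{VTS05}, applied to the Gaussian mixtures used in self-normalized inequalities~\cite{APS11}. The treatment of constraints follows Cutkosky and Orabona~\cite{CO18}. The proofs also use the notch filter of Nehorai~\cite{Neh85}, Hermite's interpolation formula, and the energy inequality for the least-mean-squares filter~\cite{HSK96}. Lemma~\ref{lem:free} uses an elementary form of the link between Hankel rank and dyadic Fourier estimates~\cite{Pel03}. The new steps are the decomposition in Lemmas~\ref{lem:partition}--\ref{lem:orthogonal} and its use for regret.

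\section{Problem setup}\label{sec:setup}
Let $T\ge2$ and $p\ge0$. In round $t$ the learner sees $x_t\in\R^p$ with $\|x_t\|\le1$, predicts $w_t\in[-1,1]$, and receives $f_t'(w_t)$. The upper bounds hold for every realized sequence, so inputs and losses may be chosen adaptively. Vector predictions are treated in Corollary~\ref{cor:vector}. We use Euclidean norms for vectors and operator norms for matrices, and we regard scalar sequences on $[T]$ as vectors. The letter $C$ denotes a universal constant that may change from line to line.

\begin{assumption}[Curvature in the prediction]\label{ass:loss}
There are $G,\sigma>0$ such that every $f_t$ is differentiable and $\sigma$-strongly convex on $[-1,1]$, with $|f_t'|\le G$.
\end{assumption}

A comparator is \emph{admissible} if it takes values in $[-1,1]$. For the square losses $f_t(w)=(w-y_t)^2$ with $|y_t|\le1$, we call every real sequence admissible.

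A \emph{system of order $k\ge1$} is a real tuple $(A,B,c,s_0)$ as in \eqref{eq:system}. Its \emph{unperturbed output} is the sequence $u$ obtained when all $\xi_t$ vanish. If $A$ has spectral radius at most one, the \emph{gain} of the system is
\[
\sup_{|z|\le e^{-1/T}}\bigl\|c^\top(I-zA)^{-1}[\,B,\ As_0\,]\bigr\|.
\]
The gain does not depend on the basis of the state space. It is polynomial in $T$ whenever the impulse response $c^\top A^j[B,As_0]$ is bounded by a fixed polynomial in $j$ and $T$. Eigenvalues on the unit circle and Jordan blocks are thus allowed.

The learner is given $T$, $G$, and a size bound $M\ge1$. We put
\begin{equation}\label{eq:parameters}
\Lambda=\lceil16\log(4TM)\rceil,\qquad \varrho=e^{-2/T},\qquad K=k(p+1),
\end{equation}
and $\widetilde O$ hides powers of $\Lambda$. Running times count real arithmetic operations and evaluations of elementary functions at unit cost.

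\section{Algorithm and upper bounds}\label{sec:upper}
We first reduce regret to a correlation bound and define the tests that the learner must pass. We then state the guarantees and outline why the tests suffice.

\subsection{From regret to correlation}
Define the corrected gradient $g_t\in[-1,1]$ by
\begin{equation}\label{eq:gradient}
g_t=\begin{cases}0&\text{if $|w_t|=1$ and $w_tf_t'(w_t)<0$},\\ f_t'(w_t)/G&\text{otherwise}.\end{cases}
\end{equation}
In the first case, $f_t'(w_t)(w_t-u_t)\le0$ for every $u_t\in[-1,1]$. For square losses this case never occurs. Strong convexity therefore gives, for every admissible $u$,
\begin{equation}\label{eq:linearize}
\Reg_T(u_{1:T})\le G\ip{g}{w-u}-\frac\sigma2\|w-u\|^2.
\end{equation}
It is enough to keep $g$ nearly orthogonal to $w-u$. For an unperturbed output, $w-u$ is obtained by applying an order-$k$ filter to the observable signal
\[
\zeta_t=\bigl(x_t,\ w_t,\ \one\{t=1\}\bigr)\in\R^{p+2}.
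\]

\subsection{Fourier tests}
A \emph{test} is a sequence of real feature vectors $\varphi_1,\dots,\varphi_T$. Let $L_{\max}$ be the least power of two that is at least $\Lambda T$. For each power of two $L\in[2,L_{\max}]$ and each $a\in\Z_L$, put $\omega_L=e^{2\pi i/L}$ and
\begin{equation}\label{eq:features}
Z_t^{L,a}=\frac1L\sum_{j=0}^{\min\{L,t\}-1}\varrho^{-j}\omega_L^{-aj}\,\zeta_{t-j}\in\mathbb C^{p+2}.
\end{equation}
We use two families of tests.
\begin{itemize}
\item \emph{Band tests.} A band is a cyclic block $\{a_0,\dots,a_0+2b-1\}\subseteq\Z_L$, where $b\le L/2$ is a power of two and $b$ divides $a_0$. Its feature $\varphi_t$ lists the real and imaginary parts of $Z_t^{L,a}$ for all $a$ in the band.
\item \emph{Tone tests.} For each dyadic interval $\mathcal I\subseteq[T]$ and each $\vartheta=2\pi a/(8|\mathcal I|)$ with integer $0\le a<8|\mathcal I|$, the feature is $\varphi_t=\one\{t\in\mathcal I\}(\cos\vartheta t,\sin\vartheta t)$.
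\end{itemize}
There are $\mathcal N=O(T\Lambda)$ tests. Each has a score
\begin{equation}\label{eq:score}
E_t=\frac{\exp\bigl(\frac12S_t^\top V_t^{-1}S_t\bigr)}{\sqrt{\det(e^{2\Lambda}V_t)}},
\qquad S_t=\sum_{j\le t}g_j\varphi_j,\qquad V_t=e^{-2\Lambda}I+\sum_{j\le t}\varphi_j\varphi_j^\top.
\end{equation}
Let $\mathcal E_t$ be the average score. After seeing $x_t$, the learner can evaluate the average $\mathcal E_t(w,\gamma)$ that would result from $w_t=w$ and $g_t=\gamma$. Algorithm~\ref{alg:main} chooses a prediction at which no possible gradient raises this average by more than $1/T$.

\begin{algorithm}[ht]
\caption{\method}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$, gradient bound $G$, size bound $M$
\For{$t=1,\dots,T$}
\State Observe $x_t$ and define $F_t(w)=\frac12[\mathcal E_t(w,1)-\mathcal E_t(w,-1)]$
\If{$F_t(1)\le0$} predict $w_t=1$
\ElsIf{$F_t(-1)\ge0$} predict $w_t=-1$
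\Else{} bisect $[-1,1]$ and predict a point $w_t$ with $|F_t(w_t)|\le1/T$
\EndIf
\State Receive $f_t'(w_t)$, form $g_t$ by \eqref{eq:gradient}, and update all scores \eqref{eq:score}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and computational guarantees}
Constants hidden in the following regret bounds depend only on $G$ and $\sigma$.

\begin{theorem}[Regret against every linear system]\label{thm:fixed}
Let Assumption~\ref{ass:loss} hold. For every $k$ and every system of order $k$ with spectral radius at most one, gain at most $M$, and admissible unperturbed output $u$, \method{} guarantees
\[
\Reg_T(u_{1:T})\le O\bigl(k(p+1)\Lambda^6\bigr).
\]
The learner is deterministic and uses one derivative and $\widetilde O(T^2(p+1)^2)$ operations per round. If only orders $k\le\bar k$ are of interest, omitting the bands of more than $800\bar k\Lambda^3$ elements reduces this to $\widetilde O(T\bar k(p+1)^2)$.
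\end{theorem}

For example, take square loss and $x_t=y_{t-1}$. Steady-state Kalman predictors and ARMA predictors are unperturbed outputs of linear systems driven by this input. On every bounded sequence, the learner's total squared error therefore exceeds that of the best such predictor of order $k$ and polynomial gain by $O(k\log^6T)$.

The same learner also tracks comparators that leave their dynamics. The normalizations $\|A\|\le1$ and $\|c\|\le1$ below fix the units in which $P_T$ is measured.

\begin{theorem}[Dynamic regret with unknown dynamics]\label{thm:drift}
Let Assumption~\ref{ass:loss} hold. For every $k$, every system of order $k$ with $\|A\|,\|c\|\le1$ and $\|B\|,\|s_0\|\le M$, and all perturbations in \eqref{eq:system} with admissible output $u$, \method{} guarantees
\[
\Reg_T(u_{1:T})\le O\!\left(K\Lambda^6+K^{1/3}\Lambda^{7/3}T^{1/3}P_T^{2/3}\right).
\]
\end{theorem}

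\subsection{Why polynomially many tests suffice}
The proof has three steps. First, the average score never exceeds two. Consequently, the projection of $g$ on the span of a test of dimension $n$ has length $\widetilde O(\sqrt n)$, up to regularization (Lemma~\ref{lem:tests}).

Second, we write the output $v$ of an order-$k$ filter as a sum of pieces from band tests of total dimension $\widetilde O(K)$. Sparsity alone would not be enough. Adversarial inputs can make the features nearly collinear, and then the pieces could be much larger than $v$. We prevent this by obtaining every piece from $v$ itself through a bounded causal filter. These filters sum to one. Each removes the poles that are too sharp for its time scale and, except at the coarsest scale, is negligible away from their frequencies. The result is
\[
|\ip gv|\le\widetilde O(\sqrt K)\,(\|v\|+1).
\]
Taking $v=w-u$ in \eqref{eq:linearize} proves Theorem~\ref{thm:fixed}. The filters act on $w$ as well as on $u$, which is why the learner's own predictions appear in the features.

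Third, suppose that $P_T>0$. In the analysis we run a copy of the comparator's system that corrects its state towards $w_t$ with step size $\alpha$. Its output is an order-$k$ filter of $\zeta$, so the second step applies to it. The tone tests control the remaining terms, and we obtain
\[
\Reg_T(u_{1:T})\le\widetilde O\!\left(K+\alpha T+P_T\sqrt{K/\alpha}\right).
\]
Since the learner does not use $\alpha$, we may optimize it in hindsight.

\subsection{Extensions to large systems and vector predictions}
A system only needs to be close to one of small order. Symmetric systems always are, which gives a guarantee of the kind obtained by spectral filtering.

\begin{corollary}[Symmetric systems of any order]\label{cor:symmetric}
In Theorem~\ref{thm:drift}, suppose that $A$ is symmetric and $P_T=0$. Then $\Reg_T(u_{1:T})\le O((p+1)\Lambda^8)$, whatever the order of the system.
\end{corollary}

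\begin{corollary}[Convex domains]\label{cor:vector}
Let $\mathcal W\subseteq[-1,1]^d$ be nonempty, compact, and convex. Let the losses be $\sigma$-strongly convex on $\mathcal W$, with gradients of norm at most $G$. There is a proper learner that uses $d$ copies of \method{} and one Euclidean projection per round. Its regret is at most $d$ times the bound of Theorem~\ref{thm:fixed} or~\ref{thm:drift}, against every $u_{1:T}\in\mathcal W^T$ whose coordinates satisfy the hypotheses of that theorem.
\end{corollary}

\section{Lower bounds and minimax optimality}\label{sec:lower}
Let $\mathcal R(k,p,T,P)$ be the minimax expected regret under square loss. The infimum is over all randomized learners. The supremum is over inputs, labels in $[-1,1]$, and the order-$k$ comparators of Theorem~\ref{thm:drift} with $M=\sqrt T$ and $P_T\le P$.

\subsection{A matching lower bound}
\begin{theorem}[Lower bound]\label{thm:lower}
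There is a universal $c_0>0$ such that, for $1\le k\le T$, $p\ge0$, and $P\ge0$,
\[
\mathcal R(k,p,T,P)\ge c_0\min\left\{T,\ k(p+1)+k^{1/3}T^{1/3}P^{2/3}\right\}.
\]
The bound remains valid if $A$ and $c$ are revealed in advance.
\end{theorem}

\paragraph{Where the factors come from.}
Under a cyclic shift, the output visits the $k$ hidden coordinates in turn. Changing all of them by $\delta$ costs only $\delta\sqrt k$ in path length, but creates $k$ new estimation problems. This is the mechanism of~\cite{Li26}. The static term counts the entries of $B$ and $s_0$.

\subsection{The minimax frontier}
\begin{corollary}[The minimax rate in polynomial time]\label{cor:minimax}
For fixed $p$ and $1\le k\le T$,
\[
\boxed{\ \mathcal R(k,p,T,P)=\widetilde\Theta\!\left(\min\{T,\ k+k^{1/3}T^{1/3}P^{2/3}\}\right).\ }
\]
For every $p$, we also have $\mathcal R(k,p,T,0)=\widetilde\Theta(\min\{T,k(p+1)\})$. \method{} attains both rates.
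\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:drift} and~\ref{thm:lower}, and note that the learner's total loss is at most $4T$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
With a fixed number of inputs and outputs, ignorance of the linear dynamics costs only logarithmic factors in worst-case regret, even for a polynomial-time learner. We have not optimized these factors. We also do not claim that the drift term is optimal in $p$, or that Corollary~\ref{cor:vector} is optimal in $d$. The time per round grows with $T$, and it is open whether $\operatorname{poly}(k,p,\log T)$ time suffices.

The analysis needs curvature in every round, so it does not cover all exp-concave losses of the prediction. There is a concrete obstacle to that extension. If the loss may vanish except at the ends of long blocks, the inputs within a block can set the states of many sinusoidal modes arbitrarily. Competing with $k$ of these modes is then online sparse regression with an arbitrary design, for which we know no efficient learner with a comparable rate.

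\appendix
\section{Preliminaries}\label{app:prelim}

\subsection{Filters and discounted transforms}
A \emph{filter of order $k$} is a row vector of rational functions with real Taylor coefficients,
\[
H(z)=\sum_{j\ge0}h_jz^j=\frac{Q(z)}{\prod_{i=1}^k(1-\lambda_iz)},
\qquad \deg Q\le k,\quad|\lambda_i|\le1.
\]
Its gain is $\sup_{|z|\le e^{-1/T}}\|H(z)\|$, and it acts by $(H\zeta)_t=\sum_{j<t}h_j\zeta_{t-j}$. We write $\tH(z)=H(\varrho z)$.

For $\Psi(z)=\sum_{j\ge0}\psi_jz^j$ analytic near the closed unit disc and a sequence $v$ on $[T]$, define
\[
(\mathsf T_\Psi v)_t=\sum_{j<t}\varrho^{-j}\psi_jv_{t-j},
\qquad \widehat v(z)=\sum_{t=1}^T\varrho^tv_tz^t.
\]
Then $H\zeta=\mathsf T_{\tH}\zeta$ and $\mathsf T_{\Psi\Psi'}=\mathsf T_\Psi\mathsf T_{\Psi'}$. The norms $L^2$ and $L^\infty$ refer to the unit circle with normalized measure. Since $\varrho^t(\mathsf T_\Psi v)_t$ is the $t$-th Taylor coefficient of $\Psi\widehat v$, Parseval's identity gives
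\begin{equation}\label{eq:parseval}
\|\mathsf T_\Psi v\|\le e^2\|\Psi\widehat v\|_{L^2},\qquad
\|\widehat v\|_{L^2}\le\|v\|,\qquad
\|\mathsf T_\Psi\zeta\|\le2e^2T\|\Psi\|_{L^2}.
\end{equation}
The last bound uses $\|\zeta_t\|\le\sqrt3$. The features \eqref{eq:features} are $Z^{L,a}=\mathsf T_{\ell_{L,a}}\zeta$, where
\[
\ell_{L,a}(z)=\frac1L\sum_{j=0}^{L-1}\omega_L^{-aj}z^j=\frac{1-z^L}{L(1-\omega_L^{-a}z)}.
\]

\subsection{Standard inequalities}
The maximum principle applies to the norm of a vector-valued analytic function. Bernstein's inequality states that $\|Q'\|_{L^\infty}\le n\|Q\|_{L^\infty}$ for a polynomial of degree at most $n$. The Hankel matrix $(a_{i+j})_{0\le i,j<n}$ has operator norm at most $\|\sum_{j=0}^{2n-2}a_jz^j\|_{L^\infty}$. Finally, matrices satisfy $|\ip XY|\le\|X\|\sqrt{\operatorname{rank}Y}\,\|Y\|_F$.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
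Put $\overline M=(4TM)^4$. By \eqref{eq:parameters},
\begin{equation}\label{eq:sizes}
\Lambda\ge32,\qquad T^4\le\overline M\le e^{\Lambda/4},\qquad L_{\max}\le2\Lambda T,\qquad 1+\log L_{\max}\le\Lambda.
\end{equation}

\subsection{Useful lemmas}

\subsubsection{Passing all tests}
\begin{lemma}[Simultaneous test bounds]\label{lem:tests}
The bisection in Algorithm~\ref{alg:main} takes $O(\Lambda)$ steps. For every test with features in $\R^n$ and every $\theta\in\R^n$,
\begin{equation}\label{eq:test}
\Bigl|\sum_{t=1}^Tg_t\,\theta^\top\varphi_t\Bigr|
\le C\sqrt{n\Lambda}\,\Bigl(\sum_{t=1}^T(\theta^\top\varphi_t)^2+e^{-2\Lambda}\|\theta\|^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Gaussian integration gives
\[
E_t=\E_{\theta\sim N(0,e^{2\Lambda}I)}\exp\Bigl(\sum_{j\le t}\bigl[g_j\theta^\top\varphi_j-\tfrac12(\theta^\top\varphi_j)^2\bigr]\Bigr).
\]
For $|\gamma|\le1$ we have $e^{\gamma y}\le\cosh y+\gamma\sinh y$, and also $\cosh y\le e^{y^2/2}$. Hence
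\[
\mathcal E_t\le\mathcal E_{t-1}+g_tF_t(w_t).
\]
By \eqref{eq:gradient}, $g_t\ge0$ when $w_t=1$, and $g_t\le0$ when $w_t=-1$. Each branch of the algorithm therefore gives $g_tF_t(w_t)\le1/T$. Since $\mathcal E_0=1$, we have $\mathcal E_t\le2$ for all $t\le T$.

Parseval's identity on $\Z_L$ gives $\sum_a\|Z_t^{L,a}\|^2\le3e^4$, so $\|\varphi_t\|\le13$ for every test. Moreover, $\varphi_t$ is affine in $w_t$, with a slope of norm at most one. The function $F_t$ is the average over tests of $E_{t-1}\E[\psi(\theta^\top\varphi_t)]$. Here $\psi(y)=e^{-y^2/2}\sinh y$ has bounded derivative, and $\theta\sim N(V_{t-1}^{-1}S_{t-1},V_{t-1}^{-1})$. Because $V_{t-1}^{-1}\preceq e^{2\Lambda}I$ and $\|S_{t-1}\|\le13T$, the function $F_t$ is $CTe^{2\Lambda}$-Lipschitz. Bisection starts from $F_t(-1)<0<F_t(1)$, so it ends in $O(\Lambda)$ steps.

Every test has $E_T\le2\mathcal N$, and thus
\[
S_T^\top V_T^{-1}S_T\le2\log(2\mathcal N)+n\log(1+169Te^{2\Lambda})\le Cn\Lambda.
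\]
Now use $|\theta^\top S_T|^2\le(\theta^\top V_T\theta)(S_T^\top V_T^{-1}S_T)$.
\end{proof}

\subsubsection{A causal partition of unity}
Let $R_L=e^{\Lambda/L}$. For $a\in\Z_L$, define the closed sector
\[
\Omega_{L,a}=\bigl\{re^{i\vartheta}:\ 0\le r\le R_L,\ |\vartheta-2\pi a/L|\le\pi/L\bigr\}.
\]
Given $k$, let $L_{\min}$ be the least power of two that is at least $k\Lambda^2$. A \emph{scale} is a power of two in $[L_{\min},L_{\max}]$.

\begin{lemma}[Partition across scales]\label{lem:partition}
Let $H$ be a filter of order $k$ and gain at most $\overline M$, and suppose that $L_{\min}<L_{\max}$. For each scale $L$ there are a scalar rational function $\Pi_L$ and a set $\mathcal M_L\subseteq\Z_L$ with $|\mathcal M_L|\le200k\Lambda^3$ such that:
\begin{enumerate}
\item[(i)] $\sum_L\Pi_L=1$;
\item[(ii)] $\Pi_L$ and $\Pi_L\tH$ are analytic near the disc $|z|\le R_L$, and on this disc $|\Pi_L|\le6$ and $\|\Pi_L\tH\|\le8\overline M$;
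\item[(iii)] if $a\notin\mathcal M_L$, then $|\Pi_L|\le2e^{-\Lambda}$ and $\|\Pi_L\tH\|\le4\overline Me^{-\Lambda}$ on $\Omega_{L,a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tH=Q/q$, where $\deg Q\le k$, $q(z)=\prod_{i=1}^k(1-\mu_iz)$, and $|\mu_i|\le\varrho<1$. Put $\beta=e^{1/\Lambda}$. Every scale satisfies $R_L^k\le\beta$.

\emph{Removing the poles.}
Define $N_L(z)=q(z)/q(z/R_L^2)$. Both $N_L$ and $N_L\tH=Q(z)/q(z/R_L^2)$ are analytic for $|z|<R_L^2$. We claim that
\begin{equation}\label{eq:notch}
|N_L|\le\beta,\qquad\|N_L\tH\|\le\beta\overline M\qquad\text{on }|z|\le R_L.
\end{equation}
Let $q^*(z)=\prod_i(z-\overline{\mu_i})$. Its zeros lie inside the unit circle, and $|q^*|=|q|$ on that circle. The functions $q/q^*$ and $Q/q^*$ are analytic on $|z|\ge1$, including at infinity. By the maximum principle, they are bounded there by $1$ and $\overline M$, respectively. On $|z|=R_L$ we have $z/R_L^2=1/\bar z$, so $|q(z/R_L^2)|=R_L^{-k}|q^*(z)|$. This proves \eqref{eq:notch} on the circle $|z|=R_L$, and hence inside it.

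\emph{Sharpening.}
Define
\[
\chi(y)=\Bigl(\frac{1-y}{1-y/\beta^2}\Bigr)^{\Lambda},\qquad\Phi_L=\chi\circ N_L.
\]
The function $\chi$ is analytic for $|y|<\beta^2$, has modulus $\beta^\Lambda=e$ on $|y|=\beta$, and satisfies $\chi(0)=1$. Thus $(1-\chi(y))/y$ is analytic and bounded by $(1+e)/\beta$ on $|y|\le\beta$. By \eqref{eq:notch}, $\Phi_L$ and $(1-\Phi_L)\tH$ are analytic near $|z|\le R_L$, and on this disc
\begin{equation}\label{eq:sharpen}
|\Phi_L|\le e,\qquad\|(1-\Phi_L)\tH\|\le4\overline M.
\end{equation}
Also $|1-y/\beta^2|\ge1-\beta^{-2}-|1-y|$ and $1-\beta^{-2}\ge1/\Lambda$. Therefore
\begin{equation}\label{eq:small}
|1-y|\le\frac1{4\Lambda}\quad\Longrightarrow\quad|\chi(y)|\le3^{-\Lambda}\le e^{-\Lambda}.
\end{equation}

\emph{Telescoping.}
Set
\[
\Pi_{L_{\min}}=1-\Phi_{L_{\min}},\qquad
\Pi_L=\Phi_{L/2}-\Phi_L\quad(L_{\min}<L<L_{\max}),\qquad
\Pi_{L_{\max}}=\Phi_{L_{\max}/2}.
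\]
This gives (i). For $L<L_{\max}$, (ii) follows from \eqref{eq:sharpen} and $R_L\le R_{L/2}$. For $L=L_{\max}$ we have $\varrho R_L\le e^{-1/T}$, so $\tH$ itself is analytic and bounded by $\overline M$ on the disc. Thus (ii) holds at this scale too.

\emph{Locating the exceptional sectors.}
Let $\mathcal M_{L_{\min}}=\Z_{L_{\min}}$, which has at most $2k\Lambda^2$ elements. Now fix $L>L_{\min}$. Choose $a_i\in\Z_L$ with $\overline{\mu_i}\in\Omega_{L,a_i}$, and let $D_i(a)$ be the cyclic distance between $a$ and $a_i$. Define
\[
\mathcal M_L=\Bigl\{a\in\Z_L:\ \sum_{i=1}^k\frac1{1+D_i(a)}>\frac1{100\Lambda^2}\Bigr\}.
\]
For each $i$, $\sum_a(1+D_i(a))^{-1}\le2(1+\log L)\le2\Lambda$. Hence $|\mathcal M_L|\le200k\Lambda^3$.

Let $a\notin\mathcal M_L$, so that $D_i(a)\ge99$ for all $i$. Take $z\in\Omega_{L,a}$ and $L'\in\{L/2,L\}$. With $y_i=\mu_iz/R_{L'}^2$, we have $|y_i|<1$ and
\[
N_{L'}(z)=\prod_{i=1}^k\Bigl(1-\frac{(R_{L'}^2-1)y_i}{1-y_i}\Bigr),
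\qquad R_{L'}^2-1\le\frac{8\Lambda}L.
\]
If $y_i\ne0$, its principal argument satisfies $|\arg y_i|\ge2\pi(D_i(a)-1)/L$. Therefore
\[
|1-y_i|\ge\frac{|\arg y_i|}\pi\ge\frac{2(D_i(a)-1)}L.
\]
The $i$-th factor thus differs from one by at most $5\Lambda/(1+D_i(a))$. These bounds sum to at most $1/(20\Lambda)$, so $|1-N_{L'}(z)|\le1/(4\Lambda)$. Now \eqref{eq:small} gives $|\Pi_L(z)|\le2e^{-\Lambda}$. Finally, \eqref{eq:notch} gives $\|\tH(z)\|\le\beta\overline M/|N_L(z)|\le2\overline M$. This proves (iii).
\end{proof}

\subsubsection{Splitting a scale into bands}
A sharp frequency cutoff is not causal. It is nearly causal, however, if the function being cut is negligible along both radii of the cut. A \emph{run} is a set $J\subseteq\Z_L$ of cyclically consecutive indices, possibly all of $\Z_L$. Put $\Omega_J=\bigcup_{a\in J}\Omega_{L,a}$, let $\one_J$ be its indicator on the unit circle, and define the polynomial
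\[
\Psi^J=\sum_{a\in J}\Psi(\omega_L^a)\,\ell_{L,a}.
\]

\begin{lemma}[Local interpolation]\label{lem:interpolation}
Let $L$ be a scale and $J\subseteq\Z_L$ a run. Let $\Psi$ be scalar- or vector-valued, analytic near $|z|\le R_L$, and bounded by $U$ on this disc. If $J\ne\Z_L$, assume that $\|\Psi\|\le Ue^{-\Lambda}$ on the two radii bounding $\Omega_J$. Then
\[
\|\Psi^J-\one_J\Psi\|_{L^2}\le CULe^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $|z|=1$, with $z^L\ne1$ and $z\notin\partial\Omega_J$. Taking residues at $z$ and at the $L$-th roots of unity gives
\[
\one_J(z)\Psi(z)-\Psi^J(z)
=\frac1{2\pi i}\oint_{\partial\Omega_J}\frac{\Psi(\tau)}{\tau-z}\,\frac{1-z^L}{1-\tau^L}\,d\tau.
\]
On the outer arc, $|1-\tau^L|\ge e^\Lambda/2$ and $|\tau-z|\ge1/L$. Since $R_L\le2$, this arc contributes at most $8ULe^{-\Lambda}$.

Each bounding radius lies midway between two roots of unity. On it, $\tau^L\le0$, so $|1-\tau^L|\ge1$. If $\delta\in(0,\pi]$ is the angle between $z$ and this radius, then $|\tau-z|\ge\max\{||\tau|-1|,\delta/\pi\}$. The radius therefore contributes at most $CUe^{-\Lambda}(1+\log(\pi/\delta))$. The logarithm is square integrable on the circle, which proves the claim.
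\end{proof}

\subsubsection{From band tests to all filters}
\begin{lemma}[Near-orthogonality to every filter]\label{lem:orthogonal}
For every $k$ and every filter $H$ of order $k$ and gain at most $\overline M$,
\[
|\ip g{H\zeta}|\le C\sqrt K\,\Lambda^3\bigl(\|H\zeta\|+1\bigr).
\]
Only bands with at most $800k\Lambda^3$ elements are needed for this conclusion.
\end{lemma}
\begin{proof}
If $L_{\min}\ge L_{\max}$, then $T\le2k\Lambda$, and $\|g\|\le\sqrt T$ suffices. Otherwise apply Lemma~\ref{lem:partition}. Put $v=H\zeta$ and $\epsilon=T\overline ML_{\max}^2e^{-\Lambda}$. By \eqref{eq:sizes}, $\epsilon\le C/T$.

At each scale, split $\mathcal M_L$ into maximal runs $J$. The radii bounding a proper run belong to sectors with index outside $\mathcal M_L$. Lemma~\ref{lem:interpolation} therefore gives
\begin{equation}\label{eq:two}
\|\Pi_L^J-\one_J\Pi_L\|_{L^2}\le CLe^{-\Lambda},\qquad
\|(\Pi_L\tH)^J-\one_J\Pi_L\tH\|_{L^2}\le C\overline MLe^{-\Lambda}.
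\end{equation}
Define the pieces
\begin{equation}\label{eq:pieces}
v^{L,J}=\mathsf T_{(\Pi_L\tH)^J}\zeta=\sum_{a\in J}(\Pi_L\tH)(\omega_L^a)\,Z^{L,a}.
\end{equation}

\emph{The pieces sum to $v$.}
There are at most $L$ runs at scale $L$, and Lemma~\ref{lem:partition}(iii) controls $\Pi_L\tH$ outside them. Thus
\[
\Bigl\|\Pi_L\tH-\sum_J(\Pi_L\tH)^J\Bigr\|_{L^2}\le C\overline ML^2e^{-\Lambda}.
\]
Summing over scales and using Lemma~\ref{lem:partition}(i) and \eqref{eq:parseval}, we get
\begin{equation}\label{eq:reconstruct}
\Bigl\|v-\sum_{L,J}v^{L,J}\Bigr\|\le C\epsilon.
\end{equation}

\emph{The pieces are controlled by $v$.}
Since $\|\tH\|_{L^\infty}\le\overline M$, \eqref{eq:two} implies
\[
\|(\Pi_L\tH)^J-\Pi_L^J\tH\|_{L^2}\le C\overline MLe^{-\Lambda}.
\]
By \eqref{eq:parseval}, $\|v^{L,J}-\mathsf T_{\Pi_L^J}v\|\le C\epsilon/L$. The sequence $\mathsf T_{\Pi_L^J}v$ involves only $v_1,\dots,v_T$; this is where causality is used.

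The polynomial $\widehat v$ is a truncation of $\tH\widehat\zeta$ and has $T$ terms. Hence $\|\widehat v\|_{L^\infty}\le\sqrt T\,\overline M\sqrt{3T}\le2T\overline M$. Using \eqref{eq:parseval}, the first bound in \eqref{eq:two}, and $|\Pi_L|\le6$, we obtain
\[
\|\mathsf T_{\Pi_L^J}v\|\le e^2\|\Pi_L^J\widehat v\|_{L^2}
\le6e^2\|\one_J\widehat v\|_{L^2}+C\epsilon/L.
\]
The arcs at a given scale are disjoint, so
\begin{equation}\label{eq:stable}
\sum_J\|v^{L,J}\|^2\le C(\|v\|^2+1).
\end{equation}

\emph{Applying the tests.}
Every run $J$ lies in a band with at most $4|J|$ elements. By \eqref{eq:pieces}, $\operatorname{Re}v_t^{L,J}=(\theta^{L,J})^\top\varphi_t$ for the test of that band, whose dimension is at most $8|J|(p+2)$. Lemma~\ref{lem:partition}(ii) gives
\[
e^{-2\Lambda}\sum_J\|\theta^{L,J}\|^2\le64L\overline M^2e^{-2\Lambda}\le C.
\]
Now \eqref{eq:test}, Cauchy--Schwarz, and \eqref{eq:stable} yield
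\[
\sum_J|\ip g{\operatorname{Re}v^{L,J}}|
\le C\sqrt{(p+2)\Lambda|\mathcal M_L|}\,(\|v\|+1)
\le C\sqrt K\,\Lambda^2(\|v\|+1).
\]
There are $O(\Lambda)$ scales. Since $v$ is real and the error in \eqref{eq:reconstruct} contributes at most $C\epsilon\sqrt T\le C$, the lemma follows.
\end{proof}

\subsubsection{Responses to unobserved perturbations}
The perturbations $\xi_t$ are not part of $\zeta$. We control their effect through the tone tests. Extend $g$ by zero outside $[T]$.

\begin{lemma}[Flat spectrum and free responses]\label{lem:free}
For every interval $\mathcal I\subseteq[T]$,
\begin{equation}\label{eq:flat}
\Bigl\|\sum_{t\in\mathcal I}g_tz^t\Bigr\|_{L^\infty}\le C\sqrt{\Lambda|\mathcal I|}.
\end{equation}
If $h_j=c^\top X^j\xi$ is square summable, where $X\in\R^{k\times k}$, then for every $t\in[T]$,
\begin{equation}\label{eq:free}
\Bigl|\sum_{j\ge0}g_{t+j}h_j\Bigr|\le C\sqrt k\,\Lambda^{3/2}\|h\|_{\ell_2}.
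\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal I$ be dyadic. Applying \eqref{eq:test} with unit vectors $\theta\in\R^2$ gives the bound in \eqref{eq:flat} at the $8|\mathcal I|$ grid frequencies. After division by a power of $z$, the polynomial has degree below $|\mathcal I|$. By Bernstein's inequality, its supremum is at most $(1-\pi/8)^{-1}$ times its maximum on the grid. A general interval is a disjoint union of dyadic intervals, with at most two of each length. This proves \eqref{eq:flat}.

For $n=1,2,4,\dots$, consider the Hankel matrices $\mathcal G_n=(g_{t+i+j})_{0\le i,j<n}$ and $\mathcal H_n=(h_{i+j})_{0\le i,j<n}$. The entry $h_j$ occurs $\nu_n(j)=(n-|j+1-n|)_+$ times in $\mathcal H_n$. If $2^l\le j+1<2^{l+1}$, then
\[
\sum_n\frac{\nu_n(j)}n=\Bigl(2-\frac{j+1}{2^l}\Bigr)+\sum_{l'>l}\frac{j+1}{2^{l'}}=2.
\]
Hence $\sum_jg_{t+j}h_j=\sum_n\ip{\mathcal G_n}{\mathcal H_n}/(2n)$. By \eqref{eq:flat}, $\|\mathcal G_n\|\le C\sqrt{\Lambda\min\{n,T\}}$. The matrix $\mathcal H_n$ has rank at most $k$ and Frobenius norm at most $\sqrt n\,\|h\|_{\ell_2}$. The claim follows because $\sum_n\sqrt{\min\{1,T/n\}}\le C\Lambda$.
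\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
The unperturbed output satisfies $w-u=H\zeta$, where
\[
H(z)=(0,1,0)-c^\top(I-zA)^{-1}[\,B,\ 0,\ As_0\,].
\]
By Cramer's rule, $H$ is a filter of order $k$ with denominator $\det(I-zA)$. Its gain is at most $M+1\le\overline M$. Lemma~\ref{lem:orthogonal} and \eqref{eq:linearize} give
\[
\Reg_T(u_{1:T})\le CG\sqrt K\Lambda^3(\|w-u\|+1)-\frac\sigma2\|w-u\|^2
\le C\Bigl(\frac{G^2}\sigma+G\Bigr)K\Lambda^6.
\]

For the running time, store $S_t$, $V_t^{-1}$, and $\det V_t$ for each test. By the rank-one update formulas, evaluating or updating a score of dimension $n$ costs $O(n^2)$. For each $L$ there are $L/b$ bands of size $2b$. The bands with $b\le b_{\max}$ therefore cost $O(L_{\max}b_{\max}(p+1)^2)$ per evaluation of $F_t$. The tone tests cost $O(T\Lambda)$, and the fast Fourier transform computes \eqref{eq:features} in $\widetilde O(T(p+1))$ operations. Each round uses $O(\Lambda)$ evaluations. Taking $b_{\max}=L_{\max}$ or $b_{\max}=400\bar k\Lambda^3$ proves the two claims.\qed

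\subsection{Full version and proof of Theorem~\ref{thm:drift}}
\begin{theorem}[Full version of Theorem~\ref{thm:drift}]\label{thm:full}
Under the hypotheses of Theorem~\ref{thm:drift}, for every $\alpha\in(0,1]$,
\[
\Reg_T(u_{1:T})\le\frac{CG^2}\sigma\bigl(K\Lambda^6+\alpha T\Lambda\bigr)
+CG\sqrt K\,\Lambda^3\Bigl(1+\frac{P_T}{\sqrt\alpha}\Bigr).
\]
\end{theorem}
\begin{proof}
Put $r=w-u$ and $A_\alpha=A(I-\alpha cc^\top)$, so that $\|A_\alpha\|\le1$.

\emph{An observer of the learner.}
Define $s_1'=As_0+Bx_1$ and
\[
s_t'=A_\alpha s_{t-1}'+\alpha w_{t-1}Ac+Bx_t\quad(t\ge2),
\qquad u_t'=c^\top s_t'.
\]
Then $w-u'=H\zeta$, where
\[
H(z)=(0,1,0)-c^\top(I-zA_\alpha)^{-1}[\,B,\ \alpha zAc,\ As_0\,].
\]
This is a filter of order $k$. Since $1-e^{-1/T}\ge1/(2T)$, its gain is at most $1+2T(2M+1)\le\overline M$.

The difference $\Delta_t=s_t'-s_t$ satisfies $\Delta_1=-\xi_1$ and $\Delta_t=A_\alpha\Delta_{t-1}+\alpha r_{t-1}Ac-\xi_t$. Solving this recursion gives
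\begin{equation}\label{eq:split}
r=(w-u')+\kappa*r-\eta,
\end{equation}
where
\[
\kappa_j=\alpha c^\top A_\alpha^{j-1}Ac,\qquad
(\kappa*r)_t=\sum_{j=1}^{t-1}\kappa_jr_{t-j},\qquad
\eta_t=\sum_{j=1}^tc^\top A_\alpha^{t-j}\xi_j.
\]

\emph{Energy bounds.}
For $\Delta\in\R^k$ and $y\in\R$, the bounds $\|A\|\le1$ and $\alpha\|c\|^2\le1$ give
\begin{equation}\label{eq:energy}
\|A_\alpha\Delta+\alpha yAc\|^2
\le\|\Delta+\alpha(y-c^\top\Delta)c\|^2
\le\|\Delta\|^2+\alpha\bigl(y^2-(c^\top\Delta)^2\bigr).
\end{equation}
Iterating with $y=0$ shows that
\begin{equation}\label{eq:decay}
\sum_{j\ge0}(c^\top A_\alpha^j\xi)^2\le\|\xi\|^2/\alpha\qquad\text{for all }\xi\in\R^k.
\end{equation}
Thus $\|\kappa\|_{\ell_2}\le\sqrt\alpha$, and the triangle inequality gives $\|\eta\|\le P_T/\sqrt\alpha$. Iterating \eqref{eq:energy} from $\Delta=0$ with inputs $y=r_t$ gives $\|\kappa*r\|\le\|r\|$. By \eqref{eq:split},
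\[
\|w-u'\|\le2\|r\|+P_T/\sqrt\alpha.
\]

\emph{The three correlations.}
Apply Lemma~\ref{lem:orthogonal} to $w-u'$. For $\kappa*r$, use Parseval's identity, Cauchy--Schwarz, and \eqref{eq:flat} on $[T]$. For $\eta$, apply \eqref{eq:free} and \eqref{eq:decay} to each $\xi_j$ separately. This gives
\begin{align*}
|\ip g{w-u'}|&\le C\sqrt K\Lambda^3\bigl(\|r\|+P_T/\sqrt\alpha+1\bigr),\\
|\ip g{\kappa*r}|&\le C\sqrt{T\Lambda}\,\|\kappa\|_{\ell_2}\|r\|\le C\sqrt{\alpha T\Lambda}\,\|r\|,\\
|\ip g\eta|&\le C\sqrt k\,\Lambda^{3/2}P_T/\sqrt\alpha.
\end{align*}
Insert their sum in \eqref{eq:linearize} and maximize over $\|r\|$.
\end{proof}

To deduce Theorem~\ref{thm:drift}, let $\alpha_*=(\sqrt K\Lambda^2P_T/T)^{2/3}$. If $0<\alpha_*\le1$, take $\alpha=\alpha_*$. Both $\alpha T\Lambda$ and $\sqrt K\Lambda^3P_T/\sqrt\alpha$ then equal $K^{1/3}\Lambda^{7/3}T^{1/3}P_T^{2/3}$. If $P_T=0$, let $\alpha\to0$. If $\alpha_*>1$, the claimed drift term exceeds $T$, and the trivial bound $2GT$ suffices.\qed

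\subsection{Proofs of Corollaries~\ref{cor:symmetric} and~\ref{cor:vector}}
\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
Round each eigenvalue $\lambda$ of $A$ towards zero, to the nearest point $\mu$ of the grid
\[
\{\pm(1-2^{-j}):0\le j\le\lceil\log_2(4T)\rceil\}.
\]
Then $|\lambda-\mu|\le\frac12|1-\mu z|$ for $|z|\le e^{-1/T}$. On this disc,
\[
\Bigl|\frac1{1-\lambda z}-\sum_{n=0}^{\Lambda-1}\frac{((\lambda-\mu)z)^n}{(1-\mu z)^{n+1}}\Bigr|\le2T\,2^{-\Lambda}.
\]
Make this replacement in the spectral decomposition of $c^\top(I-zA)^{-1}[B,0,As_0]$. The result is a filter with denominator $\prod_\mu(1-\mu z)^\Lambda$, and hence of order $O(\Lambda^2)$. It differs from the original by at most $4TM2^{-\Lambda}$ on the disc and has gain at most $4TM+1$. By \eqref{eq:parseval}, its output $u'$ satisfies $\|u-u'\|\le C/\sqrt T$. Applying Lemma~\ref{lem:orthogonal} to $w-u'$ gives
\[
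\ip g{w-u}\le C\sqrt{p+1}\,\Lambda^4(\|w-u\|+1).
\]
Conclude with \eqref{eq:linearize}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vector}]
Let $v_t\in[-1,1]^d$ collect the predictions of the copies, and play its projection $w_t$ onto $\mathcal W$. Define the $\sigma$-strongly convex function
\[
\widetilde f_t(v)=\ip{\nabla f_t(w_t)}{v-w_t}+G\operatorname{dist}(v,\mathcal W)+\frac\sigma2\|v-w_t\|^2.
\]
We have $\widetilde f_t(v_t)\ge0$ and $\widetilde f_t(u_t)\le f_t(u_t)-f_t(w_t)$. A subgradient $\gamma_t$ of $\widetilde f_t$ at $v_t$ has coordinates bounded by $2G+2\sigma$, and
\[
f_t(w_t)-f_t(u_t)\le\widetilde f_t(v_t)-\widetilde f_t(u_t)
\le\sum_{i=1}^d\Bigl[\gamma_{t,i}(v_{t,i}-u_{t,i})-\frac\sigma2(v_{t,i}-u_{t,i})^2\Bigr].
\]
Give copy $i$ the loss $y\mapsto\gamma_{t,i}(y-v_{t,i})+\frac\sigma2(y-v_{t,i})^2$. It satisfies Assumption~\ref{ass:loss} with gradient bound $2G+4\sigma$, and the $i$-th bracket is that copy's regret in round $t$. Sum the $d$ scalar guarantees.
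\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Both constructions use independent uniform signs as labels. On such a round, every learner has expected square loss at least one. Throughout, $c=e_1$ and $Ae_{j+1}=e_j$ for $1\le j<k$. The \emph{cyclic} shift has $Ae_1=e_k$, and the \emph{nilpotent} shift has $Ae_1=0$.

\subsection{Useful lemmas}
\begin{lemma}[Static cost]\label{lem:static}
For $k\le T$, we have $\mathcal R(k,p,T,0)\ge\min\{T,k\max\{p,1\}\}$.
\end{lemma}
\begin{proof}
If $p=0$, draw the first $k$ labels at random and repeat them periodically. The cyclic shift with a suitable $s_0\in\{-1,1\}^k$ has zero loss.

If $p\ge1$, draw the first $\min\{T,kp\}$ labels at random and set the others to zero. Let $x_{(i-1)k+1}=e_i$ for $i\le p$, and let all other inputs vanish. Take the nilpotent shift, $s_0=0$, and $B_{ji}=y_{(i-1)k+j}$, where labels beyond $T$ are zero. Then $\|B\|\le\sqrt T$ and $u=y$.

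In both cases, each random label contributes at least one to the expected regret.
\end{proof}

\begin{lemma}[Cost of drift]\label{lem:blocks}
If $n\ge1$ is an integer with $kn\le T$ and $2T/(\sqrt k\,n^{3/2})\le P$, then $\mathcal R(k,p,T,P)\ge T/(6n)$.
\end{lemma}
\begin{proof}
Take the cyclic shift, $B=0$, and $s_t=A^t\theta_t$. Then $u_t$ is coordinate $1+(t\bmod k)$ of $\theta_t$, and $P_T=\sum_t\|\theta_t-\theta_{t-1}\|$.

Form $N=\lfloor T/(kn)\rfloor$ blocks of $kn$ rounds with random labels. Each coordinate is visited $n$ times in each block. Let $Y$ be the sum of these $n$ labels. Throughout the block, give the coordinate the value $\delta\operatorname{sign}Y$, where $\delta=1/\sqrt{3n}$. Set $\theta_0=\theta_1$. After the last block, keep $\theta_t$ fixed and use $y_t=u_t$, so that the remaining rounds have nonnegative regret. Then $P_T\le2N\delta\sqrt k\le P$.

By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{n/3}$. The comparator's expected loss on the $n$ visits is therefore
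\[
n+n\delta^2-2\delta\,\E|Y|\le n-\tfrac13.
\]
The total expected regret is at least $Nk/3\ge T/(6n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Lemma~\ref{lem:static} gives the term $\min\{T,k(p+1)\}/2$ and settles $P=0$. For $P>0$, let $n=\lceil(2T/(\sqrt kP))^{2/3}\rceil$. Then
\[
T/n\ge\tfrac14\min\{T,k^{1/3}T^{1/3}P^{2/3}\}.
\]
If $kn\le T$, Lemma~\ref{lem:blocks} gives regret at least $T/(6n)$. Otherwise Lemma~\ref{lem:static} gives regret at least $k>T/n$. The larger of the static and drift bounds is at least half their sum, which proves the theorem. In each construction, $A$ and $c$ are fixed before the labels are drawn.\qed

\end{document}
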